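# AN ELEMENTARY PROOF OF YAMATO'S THEOREM ON THE SMOOTHED EMPIRICAL DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

## 0. Summary.

Let the empirical distribution function of an independent sample from $F$ be convolved with a non-random distribution function $W_n$. Yamato proved that, for continuous $F$, the result converges uniformly to $F$ with probability one if $W_n$ tends to the unit mass at zero, and that this condition is necessary for every $F$. We derive each half from one elementary inequality. Necessity follows from the leftmost and rightmost unit intervals of greatest probability, and sufficiency from a finite partition of the line. The proof uses no characteristic functions, no theorem on weak convergence, and no Glivenko-Cantelli theorem. As a supplement, this time with the Glivenko-Cantelli theorem, we show that if $F$ has a jump, the convergence holds exactly when the mass of $W_n$ at zero tends to one.

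## 1. Introduction.

Let $X_1,X_2,\dots$ be independent random variables with a common distribution function $F$, and let $F_n^*$ be the empirical distribution function of the first $n$ of them. Given non-random distribution functions $W_1,W_2,\dots$, put

$$F_n(x)=\frac1n\sum_{j=1}^n W_n(x-X_j). \tag{1.1}$$

Write $e_0$ for the distribution function of the unit mass at zero, and $\|\cdot\|$ for the supremum norm on the line. The main theorem of Yamato [9] (printed there as Theorem 3 and referred to as Theorem 2) states that $W_n\to e_0$ implies $\|F_n-F\|\to0$ with probability one when $F$ is continuous, and that the converse holds for arbitrary $F$.

Sufficient conditions for this convergence were also given by Nadaraya [7] and Winter [8]. Results uniform in the bandwidth are due to Chacón and Rodríguez-Casal [1] and Mason and Swanepoel [6]. Yamato gives two proofs of sufficiency. One passes through uniformly continuous test functions and pointwise convergence, and the other combines the Glivenko-Cantelli theorem with characteristic functions. The shortest argument known to us is the standard bound

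$$\|F_n-F\|\le\|F_n^*-F\|+\|F*W_n-F\|,$$

followed by the Glivenko-Cantelli theorem for the first term and the uniform continuity of $F$ for the second. This takes for granted the case $W_n=e_0$ of the assertion. We use the classical partition argument for that case (see Durrett [3], Chapter 2), with two adjacent cells in place of one. This change covers all $W_n$ at once, and no separate treatment of the bias is needed.

The main simplification is in the converse. The only earlier proof known to us is Yamato's. It applies the Glivenko-Cantelli theorem, passes to characteristic functions, divides by that of $F$ near the origin, extends the resulting limit to the whole line, and returns by Lévy's continuity theorem. We replace these steps by one observation: the leftmost unit interval of greatest probability gains nothing under any translation, and loses a definite amount when moved at least $\varepsilon$ to the left. The greatest probability in question is a value of Lévy's concentration function [5]. Examining a convolution at a maximum point is a familiar device for the equation of Choquet and Deny [2]; see Feller [4], Chapter XI. We have not seen it applied to the present theorem.

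We write $G\{A\}$ for the mass that a distribution function $G$ gives to a set $A$. Convergence $W_n\to e_0$, that is, convergence at every $x\ne0$, is the same as

$$W_n\{|y|\ge\varepsilon\}\to0\qquad\text{for every }\varepsilon>0. \tag{1.2}$$

Since $W_n(x-X_j)=\int e_0(x-y-X_j)\,dW_n(y)$, we have the usual representation (see, for example, [1])

$$F_n(x)=\int F_n^*(x-y)\,dW_n(y). \tag{1.3}$$

Thus $F_n\{I\}=\int F_n^*\{I-y\}\,dW_n(y)$ for every interval $I$, which may be a single point. Taking expectations gives

$$EF_n\{I\}=\int F\{I-y\}\,dW_n(y). \tag{1.4}$$

The only probabilistic limit theorem needed for Yamato's result is Borel's strong law for Bernoulli trials: for each fixed $x$,

$$F_n^*(x)\to F(x)\qquad\text{with probability one.} \tag{1.5}$$

We recall Cantelli's proof. Expanding the fourth power gives $E[F_n^*(x)-F(x)]^4\le[n+3n(n-1)]/n^4\le 3/n^2$. Hence $\sum_n[F_n^*(x)-F(x)]^4$ has finite expectation, and its terms tend to zero with probability one.

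Section 2 contains the inequality for necessity. Section 3 contains the inequality for sufficiency and the proof of the theorem. Section 4, which is not needed for that proof, treats distribution functions with jumps.

## 2. Asymptotic unbiasedness on intervals.

**LEMMA 1.** *Let $F$ be any distribution function. If $EF_n\{I\}\to F\{I\}$ for every closed interval $I$ of length one, then $W_n\to e_0$.*

PROOF. Put

$$m(x)=F\{[x,x+1]\}=F(x+1)-F(x-).$$

By (1.4), the hypothesis says that

$$\int[m(x)-m(x-y)]\,dW_n(y)\to0\qquad\text{for every }x. \tag{2.1}$$

The function $m$ is upper semicontinuous, because $F(x+1)$ and $-F(x-)$ are. It is non-negative, is not identically zero, and tends to zero at $\pm\infty$. Therefore it attains its supremum on every non-empty closed set, and its points of global maximum form a compact set. Let $a$ be the least of these points and $b$ the greatest.

Fix $\varepsilon>0$. By the choice of $a$,

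$$\eta=m(a)-\max_{x\le a-\varepsilon}m(x)>0.$$

The difference $m(a)-m(a-y)$ is non-negative for all $y$, and is at least $\eta$ for $y\ge\varepsilon$. Hence

$$\eta\,W_n\{y\ge\varepsilon\}\le\int[m(a)-m(a-y)]\,dW_n(y), \tag{2.2}$$

and the right side tends to zero by (2.1). The same argument at $b$, with the maximum taken over $x\ge b+\varepsilon$, gives $W_n\{y\le-\varepsilon\}\to0$. This proves (1.2). ∎

## 3. Uniform convergence.

Suppose for the next lemma that $F$ is continuous, and fix an integer $k\ge3$. Choose points

$$-\infty=x_0<x_1<\dots<x_k=\infty\qquad\text{with}\qquad F(x_i)=i/k,$$

where distribution functions take the values $0$ and $1$ at $-\infty$ and $\infty$. Put

$$\delta=\min_{1\le i\le k}(x_i-x_{i-1})>0,\qquad D_n=\max_{0\le i\le k}|F_n^*(x_i)-i/k|.$$

**LEMMA 2.** *For continuous $F$, every $n$ and every sample,*

$$\|F_n-F\|\le\frac2k+D_n+W_n\{|y|\ge\delta\}. \tag{3.1}$$

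PROOF. If $|y|<\delta$, the closed segment joining $x$ and $x-y$ contains at most one point of the partition. It therefore lies in $[x_{i-1},x_{i+1}]$ for some $0<i<k$. By monotonicity,

$$\frac{i-1}k\le F(x)\le\frac{i+1}k,\qquad \frac{i-1}k-D_n\le F_n^*(x-y)\le\frac{i+1}k+D_n,$$

so that $|F_n^*(x-y)-F(x)|\le 2/k+D_n$. If $|y|\ge\delta$, the same difference is at most $1$. Integrating with respect to $W_n$ and using (1.3), we obtain (3.1). ∎

**THEOREM** (Yamato [9]). *Let $X_1,X_2,\dots$ be independent with distribution function $F$, and define $F_n$ by* (1.1). *If $F$ is continuous and $W_n\to e_0$, then*

$$P\Big[\sup_{-\infty<x<\infty}|F_n(x)-F(x)|\to0\Big]=1. \tag{3.2}$$

*Conversely, if* (3.2) *holds for some $F$, continuous or not, then $W_n\to e_0$.*

PROOF. Let $F$ be continuous and $W_n\to e_0$. For fixed $k$, the term $D_n$ in (3.1) tends to zero with probability one by (1.5), and the last term tends to zero by (1.2). So, with probability one, $\limsup_n\|F_n-F\|\le2/k$ for all integers $k\ge3$. This is (3.2).

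Conversely, assume (3.2). For every interval $I$ we have $|F_n\{I\}-F\{I\}|\le2\|F_n-F\|$ and $0\le F_n\{I\}\le1$. Bounded convergence gives

$$EF_n\{I\}\to F\{I\}, \tag{3.3}$$

and Lemma 1 gives $W_n\to e_0$. ∎

The converse used much less than (3.2). It is enough that $EF_n\{I\}\to F\{I\}$ for the two intervals $[a,a+1]$ and $[b,b+1]$, which depend only on $F$. In particular, uniform convergence in probability already implies $W_n\to e_0$.

## 4. Distribution functions with jumps.

Chacón and Rodríguez-Casal [1] point out that the usual kernel estimator is not consistent when $F$ is discontinuous. The argument of Lemma 1, with points in place of unit intervals, yields the exact condition for general $W_n$. For the sufficiency of this condition we quote the Glivenko-Cantelli theorem ([3], Chapter 2): for every $F$, $\|F_n^*-F\|\to0$ with probability one.

**PROPOSITION.** *Let $X_1,X_2,\dots$ and $F_n$ be as in the Theorem, and suppose that $F$ has at least one jump. Then* (3.2) *holds if and only if $W_n(0)-W_n(0-)\to1$.*

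PROOF. By (1.3), $\|F_n-F_n^*\|\le W_n\{y\ne0\}$. Together with the Glivenko-Cantelli theorem, this shows that the condition is sufficient.

Now assume (3.2), and put $p(x)=F(x)-F(x-)$. For each $c>0$, only finitely many $x$ satisfy $p(x)\ge c$. Hence $p$ has a positive maximum, attained at finitely many points, and all its other values fall short of the maximum by at least some $\eta>0$. Let $a$ and $b$ be the least and the greatest maximum points. As in (2.2),

$$\eta\,W_n\{y>0\}\le\int[p(a)-p(a-y)]\,dW_n(y),$$

$$\eta\,W_n\{y<0\}\le\int[p(b)-p(b-y)]\,dW_n(y).$$

Both right sides tend to zero, by (1.4) and (3.3) applied to the one-point intervals $\{a\}$ and $\{b\}$. Thus $W_n\{y\ne0\}\to0$. ∎

The Theorem and the Proposition together determine, for each $F$, all non-random sequences of distribution functions $W_n$ for which (3.2) holds.
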